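# Being Improper Pays under Feature Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss is twist-proper when it can be tuned to recover the clean posterior from corrupted data. This is a pointwise property. When the corruption hits the features, it does not say how many examples recovery takes. We determine this number for linear models of norm $W$ and arbitrary feature distributions, under bit flips and under every Gaussian scale mixture. The main result is a dichotomy governed by the logarithmic integral of the loss. For regular losses and Gaussian noise of level $\sigma$, a fixed small excess risk on clean data costs $\exp\Theta((\sigma W)^2)$ examples if the integral converges, and $\exp\Theta((\sigma W)^{2/3})$ if it diverges. For $\alpha$-loss the transition occurs exactly at the proper value $\alpha=1$, which lies on the expensive side. We also show that recovering a logistic posterior to error $\varepsilon$ costs $\exp\Theta\big(\log\frac1\varepsilon+(\sigma W\log\frac1\varepsilon)^{2/3}\big)$ examples. The rates hold in sufficiently high dimension, up to factors polynomial in $W$ and the dimension. The lower bounds apply to all learners, and both rates with exponent $2/3$ are attained by boosting a convex surrogate.

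## 1 Introduction

A proper loss steers a learner towards the posterior of its training data. If those data are corrupted, or *twisted*, that posterior is the wrong target. Sypherd, Nock and Sankar [1] therefore introduced *twist-proper* losses, whose hyperparameters can map the twisted posterior back to the clean one. They proved that an extension of $\alpha$-loss is twist-proper, and they boosted it against label noise, flipped Boolean features and Gaussian feature noise. They closed by asking for losses that undo twists and are also convenient to optimize.

Feature noise is where this programme has the largest gap. The twisted posterior at a point mixes the clean posteriors of many other points, with weights given by the unknown feature distribution. A suitable hyperparameter may exist at each point while no sample of reasonable size reveals it. We therefore ask: *which losses can be minimized on clean data by a learner that sees only twisted features, and at what cost?*

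The answer depends on how fast the loss grows on wrong predictions. Among regular losses there are exactly two regimes, separated by the convergence of one integral (Theorem 1). The log-loss, the hinge loss and all $\alpha$-losses with $\alpha>1$ are expensive. The improper $\alpha$-losses with $\alpha<1$ are exponentially cheaper. A modification of the $\alpha=1/2$ loss recovers a logistic posterior at the optimal cost, jointly in the norm, the noise and the accuracy (Theorem 2). The table gives the order of the logarithm of the sample complexity, with $a=\log(1/\varepsilon)$.

| Twister | Convergent integral | Divergent integral | Clean posterior |
|---|---|---|---|
| Gaussian, $\Vert w\Vert_2\le W$ | $(\sigma W)^2$ | $(\sigma W)^{2/3}$ | $a+(\sigma Wa)^{2/3}$ |
| Cauchy, $\Vert w\Vert_2\le W$ | $\sigma W$ | $(\sigma W)^{1/2}$ | $a+(\sigma Wa)^{1/2}$ |
| Bit flips, $\Vert w\Vert_q\le W$ | $W^q$ | $W^{q/(q+1)}$ | $a+(Wa)^{q/(q+1)}$ |

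The last two columns are attained by boosting a convex surrogate (Theorem 3). For these twists, a convenient loss thus matches every possible learner up to a polynomial. All proofs are in the appendix.

## 2 Related work

*Measurement error* has a long history in logistic regression. Conditional scores give consistent estimating equations for arbitrary feature distributions [2], while the logistic score itself has no exact unbiased correction under Gaussian noise [3]. Exponential weights can be corrected exactly. This has been used for measurement error [4], for Ising models with corrupted spins [5], and for logistic regression with missing covariates [6]. Under Gaussian noise, the exact correction of the exponential loss multiplies its second moment by $e^{\sigma^2\|w\|_2^2}$. Other corrections use several noisy copies of each example [7] or invert the Weierstrass transform [8]. We know of no earlier determination of the minimax cost under the twists studied here.

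The closest result concerns *erasures*. Kou, Wang and Meka [9] show that halfspaces with margin $\gamma$ and noiseless labels need $\exp\Theta(\gamma^{-1/2})$ erased examples at constant accuracy in high dimension. Two devices used below appear in their work: obtaining a convex loss by integrating a square twice, and confronting two separators that disagree on a common band. Moment matching for margin problems also appears in [10]. Our results need no separability, classify losses, cover posterior estimation, and apply to a family of noise laws.

In *population recovery* from bit flips, the optimal exponent $d^{1/3}\log^{2/3}(1/\varepsilon)$ has the same form as ours [11, 12]. The quadratic saving in polynomial approximation of $e^{-z}$ [13] is a related phenomenon.

Finally, the logarithmic integral is the classical criterion in *weighted approximation* [14]. The Cauchy-transform argument in Appendix A.3 and the sinc product in Appendix A.7 are adapted from that theory.

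## 3 Losses and feature twists

**Losses.** Labels lie in $\{-1,1\}$. A margin loss $\ell:\mathbb R\to[0,\infty)$ charges $\ell(yH(x))$ to a predictor $H$. Its *logarithmic integral* is
$$I(\ell)=\int_1^\infty\frac{\theta(t)}{t^2}\,dt,\qquad \theta(t)=\log(1+\ell(-t)).$$
We use three properties.

**(M)** Monotonicity: $\ell$ is continuous and non-increasing, and $\ell(0)>0$.

**(E)** Exponential decay: $\ell(z)\le Ce^{-cz}$ for $z\ge0$.

**(R)** Regularity: $\ell$ is convex, and $r\mapsto\theta(r^2)$ is eventually convex or eventually concave.

Composed with the sigmoid, the $\alpha$-loss of [1] is
$$\ell^\alpha(z)=\frac{\alpha}{\alpha-1}\Big(1-(1+e^{-z})^{1/\alpha-1}\Big),\qquad\alpha\in(0,\infty],$$
with limits taken at $1$ and $\infty$. It is the log-loss at $\alpha=1$ and $e^{-z}$ at $\alpha=1/2$.

**Twisters.** The clean distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$ is unknown. The reference models are $x\mapsto w\cdot x$ with $w\in\mathcal W=\{\|w\|_q\le W\}$ and $W\ge1$. We write $D=\max_{\mathcal W}\|w\|_1\le W\sqrt d$. The learner receives independent examples $(\tilde x,y)$ from one of two known twisters, to each of which we attach a *profile* $\Lambda$.

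**(G)** Isotropic noise: $\mathcal X=[-1,1]^d$, $q=2$, and $\tilde x=x+S\mathbf G$. Here $\mathbf G\sim N(0,I_d)$, and $S\ge0$ is an independent scale with any law. The profile is $\Lambda(\xi)=-\log\mathbb E\,e^{-S^2W^2\xi^2/2}$. This covers Gaussian noise ($S=\sigma$) and multivariate Laplace, Student and Cauchy noise.

**(F)** Bit flips: $\mathcal X=\{-1,1\}^d$, $q\in[1,2]$, and coordinates flip independently with probability $p\in(0,1/2)$. With $\rho=1-2p$, the profile is $\Lambda(\xi)=\frac12(\rho^{-2}-1)(W|\xi|)^q$.

The profile measures the cost of untwisting one frequency.

**Lemma 1.** *$\Lambda$ is continuous and non-decreasing on $[0,\infty)$, $\Lambda(0)=0$, and $\Lambda(t\xi)\le t^2\Lambda(\xi)$ for $t\ge1$. For all $w\in\mathcal W$ and $\xi\in\mathbb R$ there is a function $U_{w,\xi}(\tilde x,y)$ with*
$$|U_{w,\xi}|\le e^{\Lambda(\xi)},\qquad\mathbb E[U_{w,\xi}\mid x,y]=e^{i\xi y\,w\cdot x}.$$

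Our second complexity measure is
$$L(a)=\min_{0<\omega\le1}\Big\{\frac a\omega+\Lambda(\omega)\Big\},\qquad a\ge1.$$
For Gaussian noise, $L(a)\asymp a+(\sigma Wa)^{2/3}$.

**Sample complexity.** Learners may be randomized and computationally unbounded, and may output any measurable function on $\mathcal X$. Let $n_\ell(\varepsilon)$ be the least $n\ge1$ for which some learner, given $n$ twisted examples from any $\mathcal D$, returns with probability at least $2/3$ a predictor satisfying
$$\mathbb E_{\mathcal D}\,\ell(YH(X))\le\min_{w\in\mathcal W}\mathbb E_{\mathcal D}\,\ell(Yw\cdot X)+\varepsilon.$$
Define $n_{\rm post}(\varepsilon)$ likewise, over all $\mathcal D$ with clean posterior $\eta_c(x)=(1+e^{-w\cdot x})^{-1}$ for some $w\in\mathcal W$. The goal there is $\mathbb E_{\mathcal D}(\hat\eta(X)-\eta_c(X))^2\le\varepsilon$.

Positive constants $c,C$ may change from line to line. They never depend on $d$, $W$, $q$ or the law of $S$.

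## 4 The price of untwisting

**A dichotomy for losses.** Our main result makes no assumption on the clean distribution.

**Theorem 1.** *Let $\ell$ satisfy (M) and (E), and set*
$$\Gamma=\begin{cases}\Lambda(1)&\text{if }I(\ell)<\infty,\\ L(1)&\text{if }I(\ell)=\infty\text{ and (R) holds.}\end{cases}$$
*There are $\varepsilon_0,W_0>0$, depending only on $\ell$, such that for either twister, all $\varepsilon\le\varepsilon_0$, $W\ge W_0$ and $d\ge C(1+\Gamma)^4$,*
$$c\,\Gamma-C\ \le\ \log n_\ell(\varepsilon)\ \le\ C\,\Gamma+C\log(2dW).$$
*The constants depend only on $\ell$, $\varepsilon$ and $p$. The upper bound holds for all $d,W\ge1$.*

The threshold is narrow. Growth $\ell(-t)=e^{t/\log t}$ is cheap, whereas growth $e^{t/\log^2t}$ has the same exponent as a bounded loss.

The mechanism is as follows. With $n$ examples, the learner can afford the frequencies $\xi$ with $\Lambda(\xi)\lesssim\log n$. A function of moderate size built from low frequencies cannot bend on the unit scale, as a loss must. It can do so if it becomes enormous on negative margins. A fast-growing loss leaves room for this, because its best linear model rarely has very negative margins. The logarithmic integral decides whether there is enough room.

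**The transition for $\alpha$-loss.** Every $\ell^\alpha$ satisfies (M) and (E). For $\alpha\ge1$ it grows at most linearly, so $I(\ell^\alpha)<\infty$. For $\alpha<1$ it is convex, and $\theta'(t)\to1/\alpha-1$ and $\theta''(t)\to0$ exponentially fast. Hence (R) holds and $I(\ell^\alpha)=\infty$.

**Corollary 1.** *Fix $\alpha$, a Gaussian noise level $\sigma>0$ and a small enough $\varepsilon$. Let $d=\lceil W^9\rceil$. As $W\to\infty$,*
$$\log n_{\ell^\alpha}(\varepsilon)\asymp\begin{cases}(\sigma W)^{2/3}&\text{if }\alpha<1,\\(\sigma W)^2&\text{if }\alpha\ge1.\end{cases}$$

The experiments of [1] favor $\alpha>1$. There is no contradiction: they measure the accuracy of uncorrected losses on particular datasets, while Corollary 1 concerns worst-case excess risk in each loss.

**Recovering the clean posterior.** When the logistic model holds, the cheap regime suffices for the original goal of twist-properness. Here we also determine the dependence on accuracy.

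**Theorem 2.** *Let $a=\log(1/\varepsilon)$. For either twister, all $\varepsilon\le\varepsilon_0$, $W\ge2$ and $d\ge CL(a)^4$,*
$$c\,L(a)\ \le\ \log n_{\rm post}(\varepsilon)\ \le\ C\,L(a)+C\log(2dW).$$
*The constants $\varepsilon_0,c,C$ are universal for (G) and depend only on $p$ for (F). The upper bound holds for all $d$.*

So at fixed accuracy under Gaussian noise, a logistic posterior can be recovered from exponentially fewer examples than agnostic minimization of the log-loss requires.

## 5 Boosting a twist-proper surrogate

**The surrogate.** Fix $g\ge1$ and let $\omega$ attain the minimum in $L(g^2)$. With $G\sim N(0,1)$, put
$$v=12\big(1+\Lambda(\omega)/\omega^2\big),\qquad m(u)=\Pr\big(|u+\sqrt v\,G|\le g^2+g\sqrt v\big).$$
Whatever the value of $v$,
$$0\le m\le1\ \text{ on }\mathbb R,\qquad 1-m\le e^{-g^2/2}\ \text{ on }[-g^2,g^2].\tag{1}$$

**Definition 1.** A *$g$-surrogate* is a function
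$$\phi(z)=\int_z^\infty(u-z)\,P(u)^2m(u)^2\,du,$$
where $P$ is entire, real on $\mathbb R$, and satisfies $|P(u)|\le e^{g^2+g\sqrt{|u|}}$ on $\mathbb C$.

Every surrogate is non-negative, convex and non-increasing. It can be untwisted at all points of $\mathcal X$ at once, without knowledge of $\mathcal D$.

**Lemma 2.** *Let $\phi$ be a $g$-surrogate and $M=e^{CL(g^2)}$, with $C$ universal. Then $\phi(0)\le M$ and $\phi''\le M$. For each $\tau\in(0,1)$ there is a loss $\psi$ such that, for all $w\in\mathcal W$ and all $(x,y)$,*
$$|\psi(w;\tilde x,y)|\le MD^4/\tau^2,\qquad\big|\mathbb E[\psi(w;\tilde x,y)\mid x,y]-\phi(y\,w\cdot x)\big|\le\tau.$$

**Definition 2.** The surrogate $\phi$ *$\varepsilon$-brackets* $\ell$ at level $T$ if $\ell(T)\le\varepsilon$,
$$\phi\le\ell+\varepsilon(1+\ell)\ \text{ on }\mathbb R,\qquad\text{and}\qquad\phi\ge\ell-\varepsilon\ \text{ on }[-T,T].$$

**Lemma 3.** ***(a)** For small $\varepsilon$, the loss $e^{-z}$ is $\varepsilon$-bracketed by a $g$-surrogate with $g^2=C\log(1/\varepsilon)$, where $C$ is universal.*

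***(b)** If $\ell$ satisfies (M), (E), (R) and $I(\ell)=\infty$, then for every $\varepsilon>0$ it is $\varepsilon$-bracketed by a $g$-surrogate with $g$ depending only on $\ell$ and $\varepsilon$.*

In (a), $P$ is explicit. It comes from the identity $e^{-u/2}=\mathbb E\cos(\sqrt u\,G)$ by cutting off the tails of $G$.

**The booster.** The clean weights $-\phi'(y\,w\cdot x)$ cannot be observed. The algorithm estimates the clean edges by finite differences of $\psi$, then takes a Frank–Wolfe step [15]. Below, $\mathbf e_j$ is the $j$-th basis vector.

> **Algorithm 1.** Input: loss $\psi$, step $\gamma$, number of rounds $n_{\rm it}$, level $T$.
>
> Step 1: set $w\leftarrow0$.
>
> Step 2: repeat $n_{\rm it}$ times.
> - Step 2.1: draw a fresh twisted batch, and let $\Psi$ be the batch mean of $\psi$.
> - Step 2.2: for each $j$, set $\mathsf e_j\leftarrow\big[\Psi((1-\gamma)w-\gamma\mathbf e_j)-\Psi((1-\gamma)w+\gamma\mathbf e_j)\big]/(2\gamma)$.
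> - Step 2.3: pick $b\in\arg\max_{b\in\mathcal W}\sum_j\mathsf e_jb_j$ and set $w\leftarrow(1-\gamma)w+\gamma b$.
>
> Output: $H(x)=w\cdot x$, clipped to $[-T,T]$.

For $q=1$, Step 2.3 selects the weak classifier with the largest absolute edge.

**Theorem 3.** *Let $\ell$ satisfy (M), let $\varepsilon,\delta\in(0,1/2)$, and let a $g$-surrogate $\varepsilon$-bracket $\ell$ at level $T$. With the parameters of Appendix A.4, Algorithm 1 uses at most*
$$\big(e^{L(g^2)}D/\varepsilon\big)^C\log(2d/\delta)$$
*examples and $2d$ evaluations of $\psi$ per example, where $C$ is universal. For every $\mathcal D$, its output has clean excess $\ell$-risk at most $(3+\ell(0))\varepsilon$ with probability at least $1-\delta$.*

Appendix A.9 extends the sample bound to ensembles of trees under the feature twister used in [1].

## 6 Conclusion

For isotropic noise and bit flips, the logarithmic integral determines the cost of minimizing a regular loss through twisted features. The proper member of the $\alpha$-family is the first one on the expensive side. A convex modification of an improper member recovers the clean logistic posterior at the optimal cost, up to a polynomial. We have assumed a known noise law, and we have not determined the constants in the exponents or the dependence on $\varepsilon$ in Theorem 1.

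## Appendix A: Proofs and further results

We write $z^\pm=\max(\pm z,0)$ and $\hat f(\xi)=\int f(u)e^{-i\xi u}du$, with a sum in place of the integral for sequences.

### A.1 Proof of Lemma 1

The properties of $\Lambda$ are immediate, except the scaling inequality for (G). That one is Jensen's inequality $\mathbb EV^{t^2}\ge(\mathbb EV)^{t^2}$ for $V=e^{-S^2W^2\xi^2/2}$.

For (G), take $U=e^{i\xi y\,w\cdot\tilde x}/\mathbb E\,e^{-S^2\|w\|_2^2\xi^2/2}$. For (F), take
$$U=\prod_j\big(\cos(\xi w_j)+iy\tilde x_j\sin(\xi w_j)/\rho\big).$$
This is unbiased because the flips are independent and $\mathbb E[\tilde x_j\mid x]=\rho x_j$. Its squared modulus is $\prod_j(1+(\rho^{-2}-1)\sin^2(\xi w_j))$, and $\sin^2u\le|u|^q$. ∎

### A.2 Proof of Lemma 2

Put $f=(Pm)^2$, $B=g^2+g\sqrt v$ and $E=g^2+(g^4v)^{1/3}$. By the weighted AM–GM inequality,
$$E\le C\big(g^2+(g^2/\omega)^{2/3}\Lambda(\omega)^{1/3}\big)\le CL(g^2),\qquad g\sqrt B\le g^2+g^{3/2}v^{1/4}\le2E.$$

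The function $m$ is the convolution of $\mathbf 1_{[-B,B]}$ with a Gaussian density of variance $v$. It is therefore entire. For real $u,s$ and $r=(|u|-B)^+$,
$$|m(u+is)|\le e^{s^2/(2v)}m(u)\le e^{(s^2-r^2)/(2v)}.$$
Also $|P(u+is)|^2\le\exp(2g^2+2g(\sqrt B+\sqrt r+\sqrt{|s|}))$. For every $t\ge0$ we have $2g\sqrt t\le t^2/(2v)+\frac32(g^4v)^{1/3}$. Hence
$$|f(u+is)|\le\exp\Big(CE+\frac{3s^2}{2v}-\frac{r^2}{2v}\Big).$$
Since $B,v\le CE^3$, both $\sup_{\mathbb R}f$ and $\int(1+u^2)f$ are at most $e^{CE}$. This bounds $\phi''$ and $\phi(0)$. Shifting the Fourier integral to the line $s=-v\xi/3$ gives
$$|\hat f(\xi)|\le e^{CE-v\xi^2/6}.\tag{2}$$

Let $\phi_R(z)=\int_0^Rtf(z+t)\,dt$. For $|z|\le D$,
$$0\le\phi(z)-\phi_R(z)\le\frac1R\int(u-z)^2f(u)\,du\le\frac{2D^2e^{CE}}R.$$
Choose $R$ so that the right side equals $\tau$. By Fourier inversion,
$$\phi_R(z)=\int k(\xi)e^{i\xi z}d\xi,\qquad k(\xi)=\frac{\hat f(\xi)}{2\pi}\int_0^Rte^{i\xi t}dt.$$
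Define $\psi=\mathrm{Re}\int k(\xi)U_{w,\xi}\,d\xi$. Lemma 1 gives $\Lambda(\xi)\le\Lambda(\omega)(1+\xi^2/\omega^2)\le\Lambda(\omega)+v\xi^2/12$. With (2), the integral converges absolutely and $|\psi|\le R^2e^{CE+\Lambda(\omega)}$. By Fubini's theorem its conditional mean is $\phi_R(y\,w\cdot x)$. ∎

### A.3 Proof of Lemma 3

**Part (a).** Set $T=\log(1/\varepsilon)$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-g+1,g-1]$ and to $0$ outside $[-g,g]$. Choose it with its first four derivatives bounded by a universal constant. Put
$$P(u)=\mathbb E[\chi(G)\cos(\sqrt u\,G)].$$
This is entire and $|P(u)|\le e^{g\sqrt{|u|}}$. We compare it with $e^{-u/2}=\mathbb E\cos(\sqrt u\,G)$.

- For $u\le0$ the cosine is a hyperbolic cosine, so $0\le P(u)\le e^{-u/2}$.
- For $-T\le u\le0$, Cauchy–Schwarz bounds the difference by $\mathbb E[e^{\sqrt T|G|}\mathbf 1_{|G|>g-1}]\le2e^{T-(g-1)^2/4}$.
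- For $u\ge0$, the difference is the cosine transform at $\sqrt u$ of $1-\chi$ times the Gaussian density. This product and its fourth derivative have $L^1$ norm at most $Ce^{-(g-1)^2/4}$. Integrating by parts, the difference is at most $Ce^{-(g-1)^2/4}(1+u)^{-2}$.

Taking $g^2=CT$ with $C$ large, and using (1), we get
$$|P(u)-e^{-u/2}|\le\varepsilon^3(1+u^+)^{-2}\ \text{ for }u\ge-T,\qquad1-m\le\varepsilon^3\ \text{ on }[-3T,3T].$$

Thus $f=(Pm)^2\le e^{-u}+C\varepsilon^3(1+u)^{-4}\mathbf 1_{u\ge0}$ on $\mathbb R$. Integrating gives
$$\phi(z)\le e^{-z}+C\varepsilon^3(1+z^-)\le e^{-z}+\varepsilon(1+e^{-z}).$$
On $[-T,3T]$ we have $|Pm-e^{-u/2}|\le2\varepsilon^3e^{T/2}$, so $f\ge e^{-u}-4\varepsilon^2$. Hence, for $|z|\le T$,
$$\phi(z)\ge e^{-z}-32\varepsilon^2T^2-\int_{3T}^\infty(u+T)e^{-u}du\ge e^{-z}-\varepsilon.$$

**Part (b).** If $\theta(r^2)$ were eventually concave, or eventually convex with bounded slope, then $\theta(t)=O(\sqrt t)$ and $I(\ell)<\infty$. So it is convex on some $[r_1,\infty)$ with slope tending to infinity. In particular $\theta(t)/\sqrt t\to\infty$.

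Define the weight $\varrho(u)=1+u$ for $u\ge0$ and $\varrho(u)=e^{-\theta(-u)/2}$ for $u<0$. Let $\mathcal P$ be the space of entire functions that are real on $\mathbb R$, bounded by $Ce^{C\sqrt{|u|}}$ for some $C$, and $O(u^{-2})$ as $u\to+\infty$. Then $\mathcal P\subset L^2(\varrho)$.

*Step 1: $\mathcal P$ is dense in real $L^2(\varrho)$.* Let $h$ be orthogonal to $\mathcal P$. It is then orthogonal to every complex entire function with the same growth and decay, since such a function lies in $\mathcal P+i\mathcal P$. Put
$$P_0(u)=\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^4,\qquad d\mu=P_0h\varrho\,du,\qquad F(\zeta)=\int\frac{d\mu(u)}{u-\zeta}.$$
The measure $\mu$ is finite, so $F$ is analytic in the upper half-plane and bounded on $\mathrm{Im}\,\zeta\ge1$. For $s>0$, orthogonality to $P_0(u)(\cos(s\sqrt u)-\cos(s\sqrt\zeta))/(u-\zeta)$ yields
$$\cos(s\sqrt\zeta)\,F(\zeta)=\int\frac{\cos(s\sqrt u)}{u-\zeta}\,d\mu(u).\tag{3}$$
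We have $P_0(-t)\le e^{4\sqrt t}$ and $\int_0^\infty e^{8\sqrt t-\theta(t)/4}dt<\infty$. Cauchy–Schwarz therefore gives, with $C$ independent of $s$,
$$\int|\cos(s\sqrt u)|\,d|\mu|\le C\sup_{r\ge0}e^{sr-\theta(r^2)/8}.$$

Take $\zeta=-t+i$ with $t$ large, and let $s\ge1$ be the right derivative of $\theta(r^2)/8$ at $r=\sqrt t$. By convexity, the supremum over $r\ge r_1$ is attained at $\sqrt t$. The range $r\le r_1$ costs at most a further factor $e^{\theta(r_1^2)/8}$. Moreover $|\mathrm{Im}\sqrt\zeta|\ge\sqrt t$, so $|\cos(s\sqrt\zeta)|\ge\sinh(s\sqrt t)$. Now (3) gives
$$|F(-t+i)|\le Ce^{-\theta(t)/8}.$$
Since $I(\ell)=\infty$, it follows that $\int\log|F(u+i)|\,(1+u^2)^{-1}du=-\infty$. A bounded analytic function on a half-plane with this property vanishes identically [14]. By Stieltjes inversion $\mu=0$, so $h=0$.

*Step 2: the bracket.* Fix $T$ with $\ell(T)\le\varepsilon$. Average $\ell(z+s)$ against a smooth density supported on small $s\ge0$. This gives a smooth convex $\ell_1\le\ell$ with $\ell_1\ge\ell-\varepsilon/2$ on $[-T,T]$. Let
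$$Q=\sqrt{\ell_1''}\,\mathbf 1_{[-T,\infty)},\qquad\phi_0(z)=\int_z^\infty(u-z)Q(u)^2du.$$
Then $\phi_0=\ell_1$ on $[-T,\infty)$ and $\phi_0\le\ell_1$ everywhere. Also $Q\in L^2(\varrho)$, because $\int_0^\infty(1+u)\ell_1''=\ell_1(0)-\ell_1'(0)$.

Since $t\le Ce^{\theta(t)/2}$ and $\theta$ is non-decreasing, we have $u-z\le C(1+\ell(z))\varrho(u)$ whenever $z\le u$. With norms in $L^2(\varrho)$, it follows that
$$|\phi(z)-\phi_0(z)|\le C(1+\ell(z))\,\|Pm-Q\|\,(\|Pm\|+\|Q\|).$$
By Step 1, choose $P\in\mathcal P$ close to $Q$. For large $g$ it meets Definition 1. By (1), $\|P(1-m)\|\to0$ as $g\to\infty$, uniformly in $v$. We can thus make the right side at most $\varepsilon(1+\ell(z))/(2+2\ell(-T))$, with $P$ and $g$ depending only on $\ell$ and $\varepsilon$. Both inequalities of Definition 2 follow. ∎

### A.4 Proof of Theorem 3

Let $\Phi(w)=\mathbb E_{\mathcal D}\,\phi(Yw\cdot X)$. It is convex, and $\|\nabla\Phi(w)-\nabla\Phi(w')\|_\infty\le M\|w-w'\|_1$. Set
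$$\gamma=\frac{\varepsilon}{20MD^2},\qquad\tau=\gamma^2,\qquad n_{\rm it}=\Big\lceil\frac1\gamma\log\frac{2M}\varepsilon\Big\rceil,$$
and use batches of size $C\|\psi\|_\infty^2\tau^{-2}\log(4dn_{\rm it}/\delta)$. By Lemma 2 the total number of examples is as stated.

All points evaluated in Step 2.2 lie in $\mathcal W$. By Hoeffding's inequality and Lemma 2, with probability at least $1-\delta$ every evaluation of $\Psi$ is within $2\tau$ of $\Phi$. On this event,
$$|\mathsf e_j+\partial_j\Phi(w)|\le M\gamma(D+1)+2\gamma\le4M\gamma D.$$
Let $w^*$ minimize $\Phi$ on $\mathcal W$, and let $w'$ be the iterate after $w$. Then
$$\Phi(w')\le\Phi(w)+\gamma\nabla\Phi(w)\cdot(b-w)+2\gamma^2MD^2\le\Phi(w)+\gamma\nabla\Phi(w)\cdot(w^*-w)+10\gamma^2MD^2.$$
By convexity, each round multiplies the gap to $\Phi(w^*)$ by $1-\gamma$ and adds at most $\gamma\varepsilon/2$. The initial gap is at most $M$, so the final gap is at most $\varepsilon$.

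Since $\phi$ is non-negative and non-increasing, Definition 2 gives $\ell(\mathrm{clip}_Tz)\le\phi(z)+\varepsilon$ for all $z$. Let $\mathrm{opt}\le\ell(0)$ be the best linear $\ell$-risk. The risk of the output is at most $\Phi(w^*)+2\varepsilon\le\mathrm{opt}+\varepsilon(1+\mathrm{opt})+2\varepsilon$. ∎

### A.5 Proof of the upper bounds in Theorems 1 and 2

**Theorem 1, divergent case.** Combine Lemma 3(b) and Theorem 3, rescale $\varepsilon$, and use $L(g^2)\le g^2L(1)$.

**Theorem 1, convergent case.** Fix $T$ with $\ell(T)\le\varepsilon$. The function $\ell_T(z)=\ell(\max(z,-T))$ is bounded and uniformly continuous, and $\ell(\mathrm{clip}_Tz)-\varepsilon\le\ell_T(z)\le\ell(z)$.

Multiply $\ell_T$ by a 1-Lipschitz cutoff equal to $1$ on $[-D,D]$ and supported in $[-D-1,D+1]$. Convolve the result with a Fejér kernel of large bandwidth $\Omega=\Omega(\ell,\varepsilon)\ge1$. This gives a function $\int_{-\Omega}^\Omega k(\xi)e^{i\xi z}d\xi$ within $\varepsilon$ of $\ell_T$ on $[-D,D]$, with $\|k\|_1\le CD$. By Lemma 1 it has an unbiased estimator bounded by $CDe^{\Omega^2\Lambda(1)}$.

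Minimize the empirical mean of this estimator over an $\ell_1$-net of $\mathcal W$ of small constant radius, and clip the output. The net has size at most $(CD)^d$. By Hoeffding's inequality, $CdD^2\log(2D)\,e^{2\Omega^2\Lambda(1)}$ examples give excess risk $O(\varepsilon)$.

**Theorem 2.** Take $\ell(z)=e^{-z}$. If $w$ is the true logistic parameter, then $w/2\in\mathcal W$ attains the pointwise Bayes risk $2\sqrt{\eta_c(1-\eta_c)}$. For a predictor $H$, put $\hat\eta=(1+e^{-2H})^{-1}$. The pointwise excess risk of $H$ is
$$\frac{\big(\sqrt{\eta_c(1-\hat\eta)}-\sqrt{(1-\eta_c)\hat\eta}\big)^2}{\sqrt{\hat\eta(1-\hat\eta)}}\ \ge\ 2(\hat\eta-\eta_c)^2,$$
because the two square roots in the numerator sum to at most $1$. Apply Lemma 3(a) and Theorem 3 with $\varepsilon/2$. Finally use $L(Ca)\le CL(a)$ and $1/\varepsilon\le e^{L(a)}$. ∎

### A.6 Indistinguishable pairs

We use the two-point method. If no output is acceptable for both of two clean distributions, and their twisted laws are at total variation distance $\mathrm{TV}$, then every successful learner needs $n\ge1/(3\,\mathrm{TV})$.

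Let $A$ be a real sequence on $\{-N,\dots,N\}$, with $N\ge1$. A *pair built on $A$* consists of non-negative functions $\mu_\pm$ on $\{-N,\dots,N\}\times\{-1,1\}$ such that
$$\mu_+(z,y)-\mu_-(z,y)=yA(yz),\qquad\sum_y\mu_\pm(0,y)\ge\tfrac12.$$

**Lemma 4.** *There is $C_0\ge1$, depending only on $p$, with the following property. Let $\omega\in(0,1]$ and $\delta\in[0,1]$, and suppose*
$$|\hat A|\le\delta\|A\|_1\ \text{ on }[-\omega,\omega],\qquad\omega\Lambda(\omega)\ge C_0,\qquad d\ge C_0(N^2+\Lambda(\omega)).$$
*Then there exist a vector $w^\circ$ with $\|w^\circ\|_q\le W/2$, weights $\vartheta(z)\in[0,1]$ with $\vartheta(0)=1$, and, when $\vartheta(z)>0$, laws $\mathsf M_z$ on $\{x\in\mathcal X:x_1=1,\ w^\circ\cdot x=z\}$, such that the following holds. For every pair built on $A$, the distributions*
$$\mathcal D_\pm\ \propto\ \sum_{z,y}\mu_\pm(z,y)\,\vartheta(z)\,\mathsf M_z\otimes\delta_y$$
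*have twisted laws satisfying*
$$\mathrm{TV}\le C\|A\|_1\big(N+\Lambda(\omega)^2\big)\big(\delta^{2/3}+e^{-c\Lambda(\omega)}\big).$$

*Proof.* Both unnormalized measures have mass at least $1/2$, so it suffices to bound the norm of their twisted difference. The two labels are symmetric, so we treat $y=1$. The difference is linear in $A$, so we scale to $\|A\|_1=1$.

**Case (G).** Let $u$ be the unit vector with $u_1=0$ and equal positive entries elsewhere. Take $w^\circ=Wu/2$, $\vartheta\equiv1$, and $\mathsf M_z$ the point mass at $\mathbf e_1+2zu/W$. This point lies in $\mathcal X$ because $d-1\ge4N^2$.

Given $S$, the twisted features depend on $z$ only through $z+sG$, where $s=SW/2$. So we must bound $\|A*N(0,s^2)\|_1$. Put $\tau=\delta+e^{-s^2\omega^2/2}$. We claim the norm is at most $3N\tau^{2/3}$.

The claim is trivial if $\tau\ge1/2$. Otherwise $s\ge1$, and Fourier inversion bounds the density by $\tau/(s\sqrt{2\pi})$. The interval of radius $N+s\tau^{-1/3}$ then contributes at most $N\tau+\tau^{2/3}$. Its complement contributes at most $\Pr(|G|>\tau^{-1/3})\le\tau^{2/3}$. This proves the claim.

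It remains to average over $S$. By Jensen's inequality and Lemma 1,
$$\mathbb E\,e^{-s^2\omega^2/3}\le e^{-2\Lambda(\omega/2)/3}\le e^{-\Lambda(\omega)/6}.$$

**Case (F).** Let $J=\lceil2\pi/\omega\rceil$ and $r=\lfloor(W/2)^q/J^{q+1}\rfloor$. For large $C_0$ we have $r\ge1$ and $rJ\asymp\Lambda(\omega)$. For each $j\le J$, let $w^\circ$ give weight $j/2$ to $2r$ new coordinates, avoiding the first. All other coordinates have weight $0$ and value $1$. Then $\|w^\circ\|_q^q\le rJ^{q+1}\le(W/2)^q$.

Under the uniform law on the weighted coordinates, $Z=w^\circ\cdot x$ is an integer. Its characteristic function $\prod_j\cos^{2r}(j\xi/2)$ is non-negative. Hence $\Pr(Z=z)\le\Pr(Z=0)$, and so $1/\Pr(Z=0)\le CrJ^2\le C\Lambda(\omega)^2$. Let $\vartheta(z)=\Pr(Z=z)/\Pr(Z=0)$, and let $\mathsf M_z$ be the conditional law given $Z=z$.

With respect to the uniform law, the difference has density
$$\frac{A(Z)}{\Pr(Z=0)}=\frac1{2\pi\Pr(Z=0)}\int_{-\pi}^\pi\hat A(\xi)e^{i\xi Z}d\xi.$$
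Flipping maps $e^{i\xi Z}$ to a function of constant modulus $\prod_j(1-(1-\rho^2)\sin^2(j\xi/2))^r\le1$. For $\omega\le|\xi|\le\pi$ we have $|\sum_{j\le J}\cos j\xi|\le\pi/\omega\le J/2$, so $\sum_j\sin^2(j\xi/2)\ge J/4$. There the modulus is at most $e^{-c\Lambda(\omega)}$. The twisted density is therefore bounded by $C\Lambda(\omega)^2(\delta+e^{-c\Lambda(\omega)})$. ∎

**Lemma 5.** *There are universal integers $t_0,C_1$ with the following property. Let $K\ge t\ge t_0$ be integers and $N=t+C_1\lceil K^2/t\rceil$. For each $s\ge0$ there is a sequence $\nu_s$ on $\{t,\dots,N\}$ with $\|\nu_s\|_1\le e^{t/2+s/4-2}$ and $\sum_z\nu_s(z)Q(z)=Q(-s)$ for all polynomials $Q$ of degree at most $K$.*

*Proof.* The Coppersmith–Rivlin theorem [16] provides universal $c_1,c_2$ as follows. A polynomial of degree at most $K\le n$ that is bounded by $1$ on $\{0,\dots,n\}$ is bounded by $c_1e^{c_2K^2/n}$ on $[0,n]$.

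Take $n=N-t$ and $\beta=K^2/n\le t/C_1$, and suppose $|Q|\le1$ on $\{t,\dots,N\}$. Chebyshev's extremal inequality and $\operatorname{arccosh}(1+x)\le\sqrt{2x}$ give
$$|Q(-s)|\le c_1e^{c_2\beta+2\sqrt{\beta(s+t)}}\le c_1e^{(c_2+4)\beta+(s+t)/4}\le e^{t/2+s/4-2},$$
provided $C_1$ and $t_0$ are large. The Hahn–Banach theorem gives $\nu_s$. ∎

**Lemma 6.** *Let $a\ge1$, and let $t$ be an integer with $a/2\le t\le t_0a$. Suppose that for each integer $K\ge t$ we have a pair built on a sequence $A$ that annihilates polynomials of degree at most $K$, with $N\le C_2K^2/t$ and $\|A\|_1\le C_2e^t$. There are $c,C_3$, depending only on $C_2$ and $p$, such that if $L(a)\ge C_3a$ and $d\ge C_3L(a)^4$, then for some $K$ Lemma 4 gives $\mathrm{TV}\le e^{-cL(a)}$.*

*Proof.* Write $L=L(a)$. Since $\Lambda(1)\ge L-a\ge C_0a$, some $\omega\in(0,1]$ has $\omega\Lambda(\omega)=C_0a$. By monotonicity of $\Lambda$, we have $a/\omega\le L\le(1+C_0)a/\omega$.

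Put $K=\lfloor t/(e^2C_2\omega)\rfloor$. For large $C_3$ we have $K\ge t$, $K\asymp\Lambda(\omega)\asymp L$ and $N\le CL^2$. For $|\xi|\le\omega$, Taylor's theorem gives
$$|\hat A(\xi)|\le\|A\|_1(N\omega)^K/K!\le\|A\|_1e^{-K}.$$
Lemma 4 yields $\mathrm{TV}\le Ce^tL^2e^{-cL}$. This is at most $e^{-cL/2}$ for large $C_3$. ∎

### A.7 Proof of the lower bounds in Theorem 1

**Conflicting distributions.** For $b>0$, define the subadditive quantity
$$\mathrm{cost}_b(A)=\sum_z\big[A(z)^+\ell(z+b)+A(z)^-\ell(z-b)\big].$$
Suppose that
$$A(0)\ge\tfrac12,\qquad\mathrm{cost}_b(A)\le\ell(0)/8,\qquad W\ge2b.\tag{4}$$
Set $\mu_+(z,1)=A(z)^+$, $\mu_+(z,-1)=A(-z)^-$ and $\mu_-(z,y)=\mu_+(-z,-y)$. This is a pair built on $A$.

Consider the distributions of Lemma 4 before normalization. The model $w^\circ\pm b\mathbf e_1\in\mathcal W$ has risk at most $\mathrm{cost}_b(A)$ under $\mathcal D_\pm$. For any predictor $H$, the two risks sum to at least
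$$A(0)\,\mathbb E_{\mathsf M_0}[\ell(H)+\ell(-H)]\ge\ell(0)/2.$$
Each total mass is at most $\|A\|_1$. After normalization, every $H$ therefore has excess risk at least $\ell(0)/(8\|A\|_1)$ under one of the two distributions.

It remains to construct $A$ satisfying (4), with $b$ and $\|A\|_1$ bounded in terms of $\ell$ alone, and with small $\mathrm{TV}$. We may assume $\Gamma$ is large, since otherwise the bound is trivial.

**Divergent case.** Take $t=t_0$ in Lemma 5. Let $A$ be $\delta_0-\nu_0$ with its support dilated by an integer $\lambda$, and let $b=\lambda/2$. Then $\|A\|_1\le1+e^{t_0}$ and $\mathrm{cost}_b(A)\le(1+e^{t_0})\ell(b)$. So (4) holds for a large $\lambda$ depending only on $\ell$. Lemma 6 with $a=1$ gives $\mathrm{TV}\le e^{-cL(1)}$.

**Convergent case.** Here we make $\hat A$ negligible on an interval that does not shrink as $W$ grows. Since $\theta$ is non-decreasing and $I(\ell)<\infty$, we have $\theta(t)=o(t)$. By (E), fix an integer $\lambda$ such that $9^k\ell(\lambda k/2)\to0$ as $k\to\infty$. Put
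$$\omega=\frac1{432\lambda},\qquad\Theta(t)=2\theta(2t)+2\sqrt t.$$

*Step 1: a rapidly decaying low-pass filter.* Let $n_j=\lceil\Theta(2^{j+1})\rceil$ and $a_j=e\,2^{-j}$. Convergence of $I(\ell)$ gives $\sum_{j\ge0}n_ja_j<\infty$. Choose $j_0$ with $2\sum_{j\ge j_0}n_ja_j\le\omega$, and define
$$h(z)=\prod_{j\ge j_0}\Big(\frac{\sin a_jz}{a_jz}\Big)^{2n_j}.$$
This is the characteristic function of a law supported in $[-\omega,\omega]$. For $2^j\le|z|<2^{j+1}$, the $j$-th factor is at most $e^{-\Theta(|z|)}$. Hence $|h(z)|\le Ce^{-\Theta(|z|)}$ for all $z$.

On the integers, let $\kappa(z)=h(z)\sin(2\omega z)/(\pi z)$. On $[-\pi,\pi]$, its transform is the convolution of that law with $\mathbf 1_{[-2\omega,2\omega]}$. So $0\le\hat\kappa\le1$, with $\hat\kappa=1$ on $[-\omega,\omega]$ and $\hat\kappa=0$ outside $[-3\omega,3\omega]$.

*Step 2: a cheap sequence with small low frequencies.* The polynomial
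$$F_k(u)=\sum_{j<k}\binom{2k}ju^j(1-u)^{2k-j}$$
equals $1+O(u^k)$, and its coefficients have absolute sum at most $9^k$. If $|u|=1$ and $|1-u|\le1$, then $|F_k(u)|\le(4|1-u|)^k$.

Let $\Delta$ be the coefficient sequence of $F_k(u^\lambda)$, and let $b=\lambda k/2$. Then $\Delta(0)=1$ and the rest of its support lies in $[2b,4b]$. Hence $\mathrm{cost}_b(\Delta)\le9^k\ell(b)\to0$. Moreover $|\hat\Delta|\le(12\lambda\omega)^k=36^{-k}$ on $[-3\omega,3\omega]$.

*Step 3: removing the low frequencies.* Let $B=\Delta*\kappa$ and $r(z)=\mathrm{dist}(z,[0,4b])$. Fourier inversion gives $|B(z)|\le36^{-k}$. The decay of $\kappa$ gives $|B(z)|\le C9^ke^{-\Theta(r(z))}$. Their geometric mean is
$$|B(z)|\le C2^{-k}e^{-\theta(2r(z))-\sqrt{r(z)}},\tag{5}$$
with $C$ independent of $k$. Since $z^-\le r(z)$, we have $1+\ell(z-b)\le e^{\theta(2r(z))+\theta(2b)}$. Therefore
$$\sum_z|B(z)|\big(1+\ell(z-b)\big)\le Ck\,2^{-k}e^{\theta(\lambda k)}\longrightarrow0.$$
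Fix $k$ large, depending only on $\ell$. Then $A^\circ=\Delta-B$ satisfies (4) for $W\ge\lambda k$, and $\hat A^\circ=\hat\Delta\,(1-\hat\kappa)$ vanishes on $[-\omega,\omega]$.

*Step 4: truncation.* Let $A$ be the restriction of $A^\circ$ to $|z|\le N=\lceil\Lambda(1)^2\rceil$. It still satisfies (4), and $\frac12\le\|A\|_1\le\|A^\circ\|_1$. By (5), $|A^\circ(z)|\le Ce^{-\sqrt{|z|}}$, so $|\hat A|\le Ce^{-\Lambda(1)/2}$ on $[-\omega,\omega]$. Lemma 1 gives $\omega^2\Lambda(1)\le\Lambda(\omega)\le\Lambda(1)$. For large $\Lambda(1)$, Lemma 4 applies and yields $\mathrm{TV}\le C\Lambda(1)^2e^{-c\Lambda(1)}$. ∎

### A.8 Proof of the lower bound in Theorem 2

Both distributions must now have exactly logistic posteriors. Let $t=\lfloor a\rfloor\ge t_0$ and $K\ge t$, and take $N$ and $\nu_s$ from Lemma 5.

On sequences over $\{t,\dots,N\}$, define the positive operator
$$\mathcal Tf=\sum_{s=t}^Ne^{1-s}f(s)\,|\nu_s|.$$
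Its $\ell_1$ norm is at most $\max_{s\ge t}e^{t/2-3s/4-1}\le1/2$. So $\bar A=\sum_{j\ge0}\mathcal T^j|\nu_0|$ satisfies $\bar A=|\nu_0|+\mathcal T\bar A$ and $\|\bar A\|_1\le e^{t/2}$. Put
$$A=\delta_0-\nu_0+\sum_{s=t}^Ne^{1-s}\bar A(s)\,(\delta_{-s}-\nu_s).$$
This sequence annihilates polynomials of degree at most $K$. It has $A(0)=1$ and vanishes for $0<|z|<t$. For $t\le z\le N$,
$$|A(z)|\le\bar A(z),\qquad A(-z)=e^{1-z}\bar A(z).\tag{6}$$

Define
$$\mu_\pm(z,1)=\frac{e^{\pm1}A(z)+e^zA(-z)}{2\sinh1},\qquad\mu_\pm(z,-1)=\frac{e^{-z}A(z)+e^{\mp1}A(-z)}{2\sinh1}.$$
By (6), these are non-negative and have total mass at most $Ce^{t/2}$. Each has mass at least $1$ at $z=0$, and their difference is $yA(yz)$. So they form a pair built on $A$.

Furthermore $\mu_\pm(z,1)=e^{z\pm1}\mu_\pm(z,-1)$. The distribution $\mathcal D_\pm$ of Lemma 4 is therefore logistic, with parameter $w^\circ\pm\mathbf e_1\in\mathcal W$.

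Both distributions give the component $\mathsf M_0$ probability at least $ce^{-t/2}\ge c\sqrt\varepsilon$. On that component their posteriors differ by $\tanh(1/2)$. The two squared errors of any estimate thus sum to at least $c\sqrt\varepsilon$, which exceeds $2\varepsilon$ for small $\varepsilon$. If $L(a)\ge C_3a$, Lemma 6 gives $\log n_{\rm post}(\varepsilon)\ge cL(a)$.

If $L(a)<C_3a$, let $X=(1,\dots,1)$ and $w=\pm10\sqrt\varepsilon\,\mathbf e_1$. For small $\varepsilon$, the two posteriors differ by more than $2\sqrt\varepsilon$ and by at most $5\sqrt\varepsilon$. Hence $n_{\rm post}(\varepsilon)\ge1/(15\sqrt\varepsilon)$, and again $\log n_{\rm post}(\varepsilon)\ge cL(a)$. ∎

### A.9 Further remarks

**Trees.** Lemma 2 and Theorem 3 use the twister only through Lemma 1. Their sample bound therefore extends to any dictionary of $d$ weak classifiers with values in $[-1,1]$ for which that lemma holds.

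Consider trees of depth $k$ on Boolean inputs, combined with $\|w\|_1\le W$. The feature twister of [1] selects an example with probability $p_1$ and then flips its bits with probability $p$, which we take below $1/2$. It multiplies the Walsh character of a set $V$ by $1-p_1+p_1\rho^{|V|}\ge\rho^{|V|}$.

The norm $\sum_V|\hat F(V)|\rho^{-|V|}$ on Walsh expansions is submultiplicative, and it is at most $(1+1/\rho)^k$ for each tree. For an ensemble $H$, divide the Walsh coefficients of $e^{i\xi yH}$ by the multipliers above. This proves Lemma 1 with $\Lambda(\xi)=(1+1/\rho)^kW|\xi|$. Theorem 3 then holds with $L(a)\asymp a+\sqrt{(1+1/\rho)^kWa}$.

**Property (E) cannot be dropped.** Let $\ell(z)=\int_z^\infty(u-z)P_0(u)^2du$, with $P_0$ as in Appendix A.3. This loss decays polynomially and has $I(\ell)<\infty$. By (1), the surrogate with $P=P_0$ brackets it to any accuracy once $g$ is large. It therefore obeys the cheaper upper bound of Theorem 1.
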